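# Stability Beyond the Saturation Throughput in Nonbroadcast ALOHA Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Buffered ALOHA is studied in networks in which each link is disturbed by a bounded number of others. A finite network is unstable if every link is loaded above its saturation throughput. It is shown that one lightly loaded link can remove the instability, however large the network is. The conditions are that the parameters be uniformly nondegenerate, that two-way interference connect the network, and that every link lie in a set of bounded size on which an interference matrix has spectral radius at least one. All other links can then exceed their saturation throughputs by a fixed margin, with queue length bounds independent of the size of the network. On symmetric lattices with nearest-neighbor interference present, this happens whenever the saturation throughput has negative derivative in the transmission probability. For additive interference it happens only then. Just above the saturation throughput, the queue length tail on such a lattice lies between two power laws in one dimension and is $\exp(-(\log x)^{d+o(1)})$ in dimension $d\ge2$.

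## I. INTRODUCTION

RANDOM access networks are commonly designed as if no buffer were ever empty. A link with nothing to send is imagined to send a dummy packet, and the resulting *saturation throughput* $s_i$ of link $i$ is an explicit function of the transmission probabilities. Hajek [6] took this approach to control. He derived Kuhn–Tucker conditions for the transmission probabilities in a nonbroadcast network, noted that suppressing dummy packets turns the computed delay into an upper bound, and pointed out that the approximations available for real, interacting queues (such as [10]) are hard to validate.

Arrival rates below the saturation throughputs are always stable. Rates above them at every link are always unstable in a finite network. In between, exact results are scarce. Tsybakov and Mikhailov [15] and Rao and Ephremides [8] settled the case of two links. Szpankowski [13] gave a recursive criterion whose ingredients are not explicit in general. Bordenave, McDonald and Proutière [2] proved that treating the queues as independent gives the stability region asymptotically when many users share one channel. For networks spread out in space, independence has been obtained by assuming high mobility [12], and static networks have been bounded by comparison systems [16]. The closest work known to us is that of Sankararaman, Baccelli and Foss [11] on an infinite grid of interfering processor-sharing queues. They prove stability up to the throughput obtained when all queues are equally long, and instability beyond it in certain one-dimensional cases.

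One might expect the same of a large ALOHA network, since a boundary or a single light link should matter little far away. We show that this expectation fails for a broad class of networks, with no limit of high density or long range. Suppose the network has bounded degree and nondegenerate parameters and is connected by two-way interference. Suppose also that near every link the transmission probabilities are at or beyond the Kuhn–Tucker surface of [6], in a sense made precise in Section II. Then one underloaded link allows *all* the others to be overloaded by a margin that does not depend on their number.

The price is a heavy tail. Above the saturation throughput, a congested region of radius $k$ can persist for a time exponential in $k$. On lattices this rules out the geometric queue length tails that independence approximations predict. The bistability of a single channel [3] thus becomes, in space, a stable regime with rare and very long congestion episodes.

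Some ideas come from elsewhere. Lemma 1 is a discrete counterpart of the theorem of Reiman and Williams [9] that reflecting Brownian motion receives no push at the corners of an orthant. Our error counting follows the tradition of Toom [14] and Gács [5], although their theorems do not apply here because erosion takes exponential time. A similar mechanism has been studied in the physics of wetting [7].

The margin we obtain is not explicit, and the spectral condition is shown to be necessary only for additive interference. For collision reception a gap remains, which is stated in Example 1.

Section II contains the main result. A converse and examples are given in Section III, and queue length tails are estimated in Section IV. Section V shows that the unidirectional ring of [6] behaves differently.

## II. STABILITY IN A NONBROADCAST ENVIRONMENT

Link $i$ has $Q_i(t)$ packets at the start of slot $t$, a transmission probability $f_i$, and an arrival rate $\lambda_i<1$. It has a set $N_i$ of potential interferers, with $i\notin N_i$. Its *reception rule* $p_i$ is a nonincreasing function on subsets of $N_i$, giving the probability of success when that subset transmits.

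The *noise* of link $i$ in slot $t$ consists of Bernoulli variables $A_i(t)$ and $\xi_i(t)$ with means $\lambda_i$ and $f_i$, and a uniform variable $\omega_i(t)$ on $[0,1]$. All noise variables are independent. The queues evolve by

$$Q_i(t+1)=(Q_i(t)-S_i(t))^++A_i(t),$$

$$S_i=\xi_i\,1\{\omega_i\le p_i(\{j\in N_i:\xi_j=1,\ Q_j>0\})\}. \tag{2.1}$$

Since $S_i$ is nonincreasing in the other queues, the system is monotone. With the usual coupling, no queue decreases if we increase the initial state, increase arrival rates, or *saturate* some links by treating them as never empty.

Let $\mu_i(J)$ be the mean of $S_i$ when $J$ is the set of empty links. Define

$$s_i=\mu_i(\emptyset),\qquad \gamma_{ij}=\mu_i(\{j\})/s_i-1\ge0 .$$

Thus $\gamma_{ij}$ is the relative gain of link $i$ when $j$ alone is empty, and $\gamma_{ii}=0$. Let $S_i^*\le S_i$ be the value of $S_i$ when no link is empty. The *saturated walk* is

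$$X_i(t)=\sum_{t'<t}\bigl(A_i(t')-S_i^*(t')\bigr).$$

If $\lambda_i>s_i$ at every link of a finite network, then with positive probability a large initial backlog follows these walks forever. Such a network is transient.

We use the following conditions, with constants $D$, $r$ and $\kappa>0$.

- C.1) $|N_i|\le D$, each link belongs to at most $D$ of the sets $N_j$, $f_i\le1-\kappa$, and $s_i\ge\kappa$.
- C.2) The graph $\mathcal G$ that joins $i$ and $j$ when $\min(\gamma_{ij},\gamma_{ji})\ge\kappa$ is connected.
- C.3) Each link $i$ belongs to a $\mathcal G$-connected set $\Lambda_i$ of at most $r$ links on which the matrix $(\gamma_{jk})$ has spectral radius at least one.

To interpret C.3), suppose that any transmission by an interferer is fatal. Then $\gamma_{ij}=f_j/(1-f_j)$ for $j\in N_i$. The interior form of the optimality condition [6, (5.1)] becomes $U_j=\sum_iU_i\gamma_{ij}$, where the $U_i>0$ are marginal costs. So the Kuhn–Tucker points have spectral radius exactly one, and C.3) asks that this value be reached locally.

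*Proposition 1:* Given $D,r,\kappa$ and $\theta>0$, there are $\delta>0$ and $C<\infty$ with the following property. Consider any finite network satisfying C.1)–C.3) in which

$$\lambda_i\le s_i+\delta\ \text{ for all } i,\qquad \lambda_o\le s_o-\kappa\ \text{ for at least one link } o .$$

The network is ergodic, and $P(Q_i>x)\le Cx^{-\theta}$ for all $i$ and $x\ge1$. The bound holds in equilibrium, and at all times if the network starts empty.

We will take $\delta=1/T$ for a large integer $T$, and we call $s_i+1/T$ the *nominal* rate of link $i$. Until Lemma 3, saturated walks use nominal rates, and all estimates depend on the network only through $D,r,\kappa$.

A single queue with zero drift is empty for about $\sqrt T$ of the first $T$ slots. The first lemma shows that the sets in C.3) can do much better.

*Lemma 1:* Let $\Lambda$ be one of the sets in C.3). Give its links their nominal rates and saturate all other links. For every $h$ there is $p_0>0$ such that the following holds for every $M$ and all $T\ge T_0(h,M)$. If $Q_k(0)\le h\sqrt T$ for all $k\in\Lambda$, then with probability at least $p_0$ some link of $\Lambda$ is empty in at least $M\sqrt T$ of the first $T$ slots (the link may vary with the slot).

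*Proof:* All indices range over $\Lambda$. Dividing a nonnegative left Perron vector by $s$ coordinatewise gives $u\ge0$ with $\max_k u_k=1$ and

$$u_is_i\le\sum_ku_ks_k\gamma_{ki}\quad\text{for all } i. \tag{2.2}$$

Let $I(q)$ indicate that some coordinate of $q$ is zero. Write $Q(t)=Q(0)+X(t)+V(t)$. The process $V$ moves only when $I=1$, and then by at most one in each coordinate. Its conditional mean increment is

$$b_k(q)=s_k-\mu_k(J)1\{q_k>0\},\qquad J=\{j:q_j=0\}.$$

Let $\sigma$ be the first time at which $t=T$, or $\sum_{t'<t}I(Q(t'))\ge M\sqrt T$, or $\max_k|X_k(t)|\ge M\sqrt T$. Up to time $\sigma$ we have $|Q|=O(\sqrt T)$. Asymptotic notation refers to $T\to\infty$ with $h$ and $M$ fixed. We first prove that

$$P\bigl(u\cdot V(\sigma)>\sqrt T\bigr)\to0. \tag{2.3}$$

For $i\ne j$ put $\rho_{ij}=(1+q_i^2+q_j^2)^{1/2}$, and put $\Theta=\sum_{i\ne j}1/\rho_{ij}$. The function $\rho_{ij}$ is convex and increasing on the orthant. Its second derivatives in $q_i$ and $q_j$ are $(1+q_j^2)/\rho_{ij}^3$ and $(1+q_i^2)/\rho_{ij}^3$. When $I=0$, the increment of $(Q_i,Q_j)$ has nonnegative mean, and it equals each of $(1,0)$ and $(0,1)$ with probability bounded below. The drift of $\rho_{ij}$ is therefore at least $c/\rho_{ij}-O(I)$ for some $c>0$. Summing over time gives

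$$E\sum_{t<\sigma}\bigl(\Theta(Q(t))+I(Q(t))\bigr)=O(\sqrt T). \tag{2.4}$$

Now define

$$\pi_i(q)=\prod_{j\ne i}\frac{\log\rho_{ij}^2}{\log T},\qquad \Psi(q)=\sum_iu_iq_i\pi_i(q).$$

If $|q|=O(\sqrt T)$ and $q_i\ge\sqrt T/\log T$, then $\pi_i=1+o(1)$. Hence $\Xi(q)=u\cdot q-\Psi(q)$ is uniformly $o(\sqrt T)$. Differentiating, and using $q_i\le\rho_{ij}$, we find that $\partial_k\Psi=u_k\pi_k+O(1/\log T)$ and that the second derivatives of $\Psi$ are $O(\Theta/\log T)$. A single step changes each $\rho_{ij}$ by a bounded factor. So the drift of $\Psi$ is

$$\sum_ku_k\pi_kb_k+O\!\left(\frac1T+\frac{I+\Theta}{\log T}\right). \tag{2.5}$$

The sum in (2.5) is never positive, as we check in three cases.

- If $J=\emptyset$, then $b=0$.
- If $|J|\ge2$, then $\pi_k=0$ for $k\in J$ and $b_k\le0$ for $k\notin J$.
- If $J=\{i\}$, then $b_i=s_i$ and $b_k=-s_k\gamma_{ki}$ for $k\neq i$. Also $\pi_k\ge\pi_i$, because $\rho_{kj}\ge\rho_{ij}$ for every third index $j$. Now (2.2) applies.

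By (2.4), the accumulated drift of $\Psi$ up to $\sigma$ is at most a random variable of mean $o(\sqrt T)$, which we may take to be nonnegative.

Let $a_t$ be the drift of $\Xi$ at time $t$. By (2.4) and (2.5), $E\sum_{t<\sigma}|a_t|=O(\sqrt T)$. The martingale part of $\Xi$ at time $\sigma$ has second moment at most

$$E\sum_{t<\sigma}(\Xi_{t+1}-\Xi_t)^2=E\Bigl[\Xi_\sigma^2-\Xi_0^2-2\sum_{t<\sigma}\Xi_ta_t\Bigr]=o(T).$$

Since $\Xi$ itself is $o(\sqrt T)$, so is $\sum_{t<\sigma}a_t$, in probability. Adding the drifts of $\Psi$ and $\Xi$ shows that the positive part of $\sum_{t<\sigma}u\cdot b(Q(t))$ is $o(\sqrt T)$ in probability. This sum differs from $u\cdot V(\sigma)$ by a martingale of variance $O(\sqrt T)$, and (2.3) follows.

The increments of $u\cdot X$ are independent and bounded, with mean $O(1/T)$. Their variance is bounded below because of the arrivals. By the Berry–Esseen theorem,

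$$P\bigl(u\cdot X(T)<-(hr+1)\sqrt T\bigr)\ge3p_0$$

for large $T$, where $p_0>0$ does not depend on $M$. Since $u\cdot Q\ge0$, this event forces $\sigma<T$ or $u\cdot V(\sigma)>\sqrt T$. We may increase $M$ until the stopping rule involving $X$ applies with probability at most $p_0$. The lemma now follows from (2.3). ∎

We next turn idle time into erosion of neighboring backlogs. Sets $\Lambda_i$ are *separated* if they remain disjoint after their interferers are adjoined. Given constants $C_1,L,h$, a *block* is a $\mathcal G$-connected set $\Gamma$ of at most $C_1L$ links that contains either $L$ separated sets $\Lambda_i$ or the link $o$. Its height is

$$H(t)=\frac1{hL\sqrt T}\sum_{k\in\Gamma}Q_k(t),$$

and it is *calm* if $H\le1$. Define

$$O_k=1+\max_{0\le t\le T}\bigl(X_k(T)-X_k(t)\bigr),\qquad Y_0=\Bigl\lfloor\frac1{hL\sqrt T}\sum_{k\in\Gamma}O_k\Bigr\rfloor .$$

We always have $Q_k(T)\le Q_k(0)+O_k$. If link $k$ is empty in some slot of $[0,T)$, then considering the last such slot gives $Q_k(T)\le O_k$.

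*Lemma 2:* Fix $C_1$ and $\epsilon_1>0$. If $h$, then $L$, and then $T$ are chosen large enough, the following hold for all rates that are at most nominal, with $\lambda_o\le s_o-\kappa$.

(a) $H(T)\le H(0)+1+Y_0$, and $P(Y_0\ge y)\le\epsilon_1^y$ for integers $y\ge1$.

(b) Let $\Gamma$ and $\Gamma'$ be blocks, possibly equal, with connected union. Suppose that $\Gamma'$ is calm at time 0, or that $\Gamma=\Gamma'=\{o\}$. Outside an exceptional event of probability at most $\epsilon_1$, the condition $Y_0=0$ implies that $\Gamma$ is calm at time $T$ or $H(T)\le H(0)-2$. The exceptional event depends only on the initial state and on the noise of $\Gamma\cup\Gamma'$ and its interferers.

*Proof:* The maximal form of Hoeffding's inequality gives $E\exp(O_k/\sqrt T)\le C_0$, an absolute constant. By Jensen's inequality, $P(Y_0\ge y)\le C_0e^{-hy/C_1}$. This proves (a) for large $h$.

With probability tending to one as $T\to\infty$, the actual arrivals at $o$ during $[0,T)$ are at most $\sum_tS_o^*(t)-\kappa T/2$. On this event $o$ is empty in at least $\kappa T/2-Q_o(0)$ slots, and if it is never empty its queue falls by at least $\kappa T/2$. This proves (b) when $\Gamma=\Gamma'=\{o\}$.

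Otherwise, saturate all links outside $\Gamma\cup\Gamma'$ and keep the initial state inside. By monotonicity it suffices to treat this system. Let $\mathcal I_k$ be the number of slots in $[0,T)$ in which $k$ is empty.

We claim that $L$ can be chosen so that, for any $M_0$ and large $T$, some *source* $j_0\in\Gamma'$ has $\mathcal I_{j_0}\ge M_0\sqrt T$ with probability at least $1-\epsilon_1/2$. If $o\in\Gamma'$, the preceding paragraph proves this. If not, at least $L/2$ of the separated sets in $\Gamma'$ start with at most $2h\sqrt T$ packets. Isolating each of them as in Lemma 1 can only reduce its idle time, and the isolated systems are independent. Apply Lemma 1 with $2h$ and $M=rM_0$. The claim fails with probability at most $(1-p_0)^{L/2}$, and $p_0$ does not depend on $M_0$.

If $j$ and $k$ are adjacent in $\mathcal G$, the drift of $Q_k$ is at most

$$1/T+2\cdot1\{Q_k=0\}-\kappa^2\,1\{Q_j=0\}.$$

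By Chebyshev's inequality there is $h'$, depending on $C_1$, $L$ and $\epsilon_1$, such that with probability at least $1-\epsilon_1/2$ all adjacent pairs in $\Gamma\cup\Gamma'$ satisfy

$$Q_k(T)-Q_k(0)\le2\mathcal I_k-\kappa^2\mathcal I_j+h'\sqrt T. \tag{2.6}$$

Put $n=\lceil2C_1L\rceil$ and $M_n=1$. Define $M_{n-1},\dots,M_0$ by

$$\kappa^2M_{l-1}=2M_l+h'+3hL.$$

Suppose that a source exists, that (2.6) holds, and that $Y_0=0$. If every link of $\Gamma$ is empty at some time, then $H(T)<1$. If not, take a simple path $j_0,j_1,\dots$ in $\Gamma\cup\Gamma'$ from the source to a link that is never empty. Let $l\ge1$ be the first index with $\mathcal I_{j_l}<M_l\sqrt T$. By (2.6), the queue at $j_l$ falls by at least $3hL\sqrt T$. It cannot belong to the calm block $\Gamma'$, so it belongs to $\Gamma$. The other queues of $\Gamma$ together rise by less than $hL\sqrt T$. Hence $H$ falls by at least two. ∎

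The remainder of the argument uses only the following properties. A *$(K,\epsilon)$-field* on $\mathbb Z^d$ declares each site $z$ calm or not at each time $n\ge0$, and assigns to it an integer error weight $Y(z,n)\ge0$. We require:

- E.0) All sites are calm at time 0, and all but finitely many are calm at all times.
- E.1) If $z$ is calm at $n$ and $Y(z,n)=0$, then $z$ is calm at $n+1$.
- E.2) If $z$ is calm at $a$ and not calm at $a+1,\dots,b$, then for *each* nearest neighbor $z'$,
$$b-a\le K\sum_{n=a}^{b-1}\bigl(1\{z'\text{ is not calm at }n\}+Y(z,n)\bigr).$$
- E.3) For every finitely supported nonnegative integer function $y$ with sum $|y|$, $P(Y\ge y\text{ everywhere})\le\epsilon^{|y|}$.

The *age* of $z$ at time $n$ is the time since $z$ was last calm.

*Lemma 3:* There is an absolute constant $C_2$ such that the following holds for $K\ge2$ and $\theta\ge3$. In any $(K,\epsilon)$-field on $\mathbb Z$ with $\epsilon\le K^{-C_2\theta}$, the age of any site at any time satisfies $P(\text{age}\ge x)\le2x^{1-\theta}$ for integers $x\ge1$.

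*Proof:* No site is *marked* at time 0. Mark $z$ at time $n+1$ if it is not calm at $n+1$, or if $z-1$, $z$ and $z+1$ are all marked at $n$. A *run* is a maximal time interval during which one site is marked, and its first time is its *birth*. By E.1), a run born at $(z,b)$ has $Y(z,b-1)\ge1$.

Join two runs if they are at neighboring sites and overlap in time. *This graph is a forest.* To see this, build it in time order. At each step, first retire the runs that have ended, and then insert the new runs one at a time. The sites currently occupied by any one component always form an interval. Retirement preserves this property, because only an end of a maximal marked interval can lose its mark. A new run at $z$ is joined to at most two runs, at $z-1$ and $z+1$. These lie in different components, since $z$ was unoccupied. So insertion creates no cycle and also preserves the property.

Consider a run born at $(z,b)$ that covers the window $[b,b+\ell)$, and a side $e\in\{-1,1\}$. Let $m$ be the number of times in the window at which $z+e$ is marked, and let

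$$W=\sum_{n=b-1}^{b+\ell-2}Y(z,n)\ge1.$$

By E.2), at most $K(m+1+W)$ times in the window are not calm. Each calm time in the window follows a time in the window at which $z+e$ is marked. Therefore $\ell\le2K(m+W)$, and one of $m$ and $W$ is at least $\ell/4K$.

Suppose $m\ge\ell/4K$. For $t=1,2,4,\dots$, let $k_t$ count the runs at $z+e$ whose overlap with the window has length in $[t,2t)$. Then $\sum_t2tk_t\ge\ell/4K$. On the other hand,

$$\sum_{t\le\ell}2t\bigl(\ell t^{-3/2}+(\ell/t)^{1/2}\bigr)<14\,\ell .$$

So for some $t$, the number $k=k_t$ satisfies

$$1\le k\le\ell,\qquad \ell\le K_1kt^{3/2},\qquad \ell\le K_1k^2t,\qquad\text{where }K_1=(56K)^2. \tag{2.7}$$

We now define recursively a *certificate of length $\ell$ on side $e$* for the run. It has one of two forms.

1) If $W\ge\ell/4K$, it lists $k=\lceil\ell/4K\rceil$ of the error units counted by $W$.

2) Otherwise it lists $t$ and $k$ satisfying (2.7), and the birth offsets $u_1<\dots<u_k<\ell$ of the $k$ runs, relative to $b$. Only $u_1$ can be negative. For each of these runs it lists one error unit at its birth and a certificate of length $t$ on side $e$. There are two supplements.
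   - If $u_1<0$, it includes a certificate of length $-u_1$ on side $-e$ for the first of these runs.
   - If $k=1$ and $u_1>0$, it includes a certificate of length $u_1$ on side $e$ for the original run.

No run is selected twice. The first supplement selects only runs at $z$ that ended before $b$. The second selects only runs at $z+e$ that ended before $b+u_1$. Thus every selection follows a new edge of the forest, away from the initial run. By E.0) there are finitely many runs before any given time, so the recursion terminates.

The errors belonging to one run are listed on at most three occasions: once for its birth, and at most once through form 1) on each side. Let $y(z,n)$ count all the units listed at $(z,n)$. Then $Y\ge y/3$. By E.3), any specified certificate occurs with probability at most its *weight* $\eta^{|y|}$, where $\eta=\epsilon^{1/3}$.

Let $g(\ell)$ be the total weight of all formally possible certificates of length $\ell$ on a given side. We show that $g(\ell)\le\ell^{-\theta}$ by induction on a bound for the depth of the recursion. By the induction hypothesis, a supplement summed over its offset has weight at most $\sum_{u\ge1}u^{-\theta}\le2$.

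Form 1) contributes at most

$$\binom{\ell+k-1}{k}\eta^k\le(3K_1\eta)^k,$$

and here $\ell\le K_1k^2$. Form 2) with $k=1$ contributes at most $5\eta t^{-\theta}$ for each $t$. For $k\ge2$ it contributes at most

$$\Bigl[\binom\ell k+2\binom\ell{k-1}\Bigr](\eta t^{-\theta})^k\le3\bigl(3K_1\eta\,t^{3/2-\theta}\bigr)^k\le3(3K_1\eta)^k\,t^{-\theta},$$

by (2.7) and $\theta\ge3$. Summing over the powers of two $t\ge\ell/(K_1k^2)$, and then over $k$, gives

$$\ell^\theta g(\ell)\le7\sum_{k\ge1}(3K_1\eta)^k(K_1k^2)^\theta\le\sum_{k\ge1}\bigl(21K_1(4K_1)^\theta\eta\bigr)^k .$$

The right side is at most one if $C_2$ is large enough, which completes the induction.

If the age at $(z,n)$ is at least $x$, then for some $\ell\ge x$ a run born at $(z,n-\ell+1)$ has a certificate of length $\ell$. This has probability at most $\sum_{\ell\ge x}\ell^{-\theta}\le2x^{1-\theta}$. ∎

*Proof of Proposition 1:* Make a depth-first tour of a spanning tree of $\mathcal G$, starting and ending at $o$. Each link is visited at most $D+1$ times. Cut the tour into $m$ consecutive segments, each having between $C_3L$ and $2C_3L$ visits. If the tour is too short, use a single segment. Let $\Gamma_z$, for $1\le z\le m$, be the union of the sets $\Lambda_i$ over the links $i$ in segment $z$. Put $\Gamma_0=\Gamma_{m+1}=\{o\}$.

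Each $\Lambda_i$ fails to be separated from only a bounded number of the others. So for a suitable $C_3=C_3(D,r)$, every $\Gamma_z$ is a block with $C_1=2rC_3$. Consecutive blocks have connected union.

Start the network empty. Call $z\in\{0,\dots,m+1\}$ calm at time $n$ if $\Gamma_z$ is calm in slot $nT$. Let $Y(z,n)$ be the larger of $Y_0$ and the indicator that one of the exceptional events of Lemma 2(b) occurs for $\Gamma_z$ during $[nT,(n+1)T)$. Here $\Gamma'$ ranges over $\Gamma_z$ and its neighbors. Declare all other sites of $\mathbb Z$ permanently calm, with $Y=0$.

Property E.0) is clear. Property E.1) follows from Lemma 2(b) with $\Gamma'=\Gamma$, since a calm block cannot lose two units of height.

For E.2), let $Z$ denote the sum on its right side. By E.1), $Z\ge1$. At least $b-a-Z$ of the steps have $z'$ calm and $Y=0$, and each of these lowers $H$ by two. (For the outer neighbors of $0$ and $m+1$, use the case $\Gamma=\{o\}$.) The remaining steps raise $H$ by at most $2Z$ in total. Hence $0\le1-2(b-a-Z)+2Z$, and E.2) holds with $K=3$.

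Given the past, $P(Y(z,n)\ge y)\le(4\epsilon_1)^y$. Each noise variable enters $Y(z,n)$ for at most $k_0$ sites $z$, where $k_0$ depends on $D$ and $r$ but not on $L$. We use Finner's inequality [4]: if events $E_z$ depend on independent variables, each of which is used by at most $k_0$ of the events, then $P(\bigcap E_z)\le\prod P(E_z)^{1/k_0}$. Conditioning on successive periods gives E.3) with $\epsilon=(4\epsilon_1)^{1/k_0}$.

Choose $\epsilon_1$ so that Lemma 3 applies with exponent $\theta+3$. Then choose $h,L,T$ by Lemma 2, and put $\delta=1/T$. For $i\in\Gamma_z$,

$$Q_i(t)\le hL\sqrt T+T\bigl(1+\text{age of }z\text{ at time }\lfloor t/T\rfloor\bigr). \tag{2.8}$$

Lemma 3 now gives the tail bound at all times. The chain is irreducible and aperiodic on the states reachable from the empty state. Tightness therefore implies ergodicity, and the bound passes to equilibrium. ∎

## III. A CONVERSE AND EXAMPLES

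Some condition such as C.3) is needed, as a conservation law shows.

*Proposition 2:* In a finite network with all $s_i>0$, suppose there are $c_{ij}\ge0$ and $U_i\ge0$ such that

$$\mu_i(J)\le s_i\Bigl(1+\sum_{j\in J}c_{ij}\Bigr)\ \text{ for all } i,J,\qquad \sum_iU_ic_{ij}\le U_j\ \text{ for all } j .$$

If $\sum_iU_i(\lambda_i/s_i-1)>0$, the network is transient.

*Proof:* When $J$ is the set of empty links, the departure probability at $i$ is at most

$$s_i\Bigl(1-1\{i\in J\}+\sum_{j\in J}c_{ij}\Bigr).$$

So $\sum_iU_iQ_i/s_i$ has drift at least $\sum_iU_i(\lambda_i/s_i-1)>0$ in every state. Its increments are bounded, so it tends to infinity. ∎

A *symmetric lattice network* has its links indexed by $\mathbb Z^d$, $d\ge1$. It has a common probability $f\in(0,1)$ and a common reception rule of finite range $R$ that is invariant under $v\mapsto-v$. We assume that $s>0$ and that $\gamma_v:=\gamma_{0v}>0$ for the unit vectors $v$.

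Give rate $\lambda$ to a finite set of links and rate zero to the rest. Let $F(x)$ be the supremum of $P(Q_0(t)>x)$ over all such sets and all $t$, starting empty. By monotonicity, $F$ is also the limiting tail in the infinite network. Put

$$\lambda_c=\sup\{\lambda:F(x)\to0\text{ as }x\to\infty\}.$$

Saturating all other links shows that $\lambda_c\ge s$, and that $F$ decays geometrically when $\lambda<s$.

The function $\mu_0(\emptyset)$ is affine in each transmission probability separately. Differentiating gives

$$f\,s'(f)=s(f)\Bigl(1-\sum_v\gamma_v\Bigr).$$

The Rayleigh quotient of a constant vector shows that the spectral radius of $(\gamma_{ij})$ on a large cube approaches $\sum_v\gamma_v$. So if $s'(f)<0$, all large tori satisfy C.1)–C.3) with the same constants. Any finite set of active links can be placed in such a torus, and Proposition 1 gives

$$s'(f)<0\ \Longrightarrow\ \lambda_c>s. \tag{3.1}$$

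For $\lambda$ slightly above $s$, a large torus is thus transient, but it becomes ergodic when any one link is switched off.

Conversely, suppose that $\mu_0(J)\le s(1+\sum_{v\in J}c_v)$ for all $J$, where $c_v\ge0$ and $\sum_vc_v\le1$. Place a cube of active links in a torus, with a silent layer of width $R$, and take $U\equiv1$ in Proposition 2. For any $\lambda>s$, all large cubes are transient. Hence $\lambda_c=s$.

*Example 1—Collision Reception:* Suppose a transmission fails exactly when a neighbor in an undirected graph transmits, and let $f<1$ be common to all links. The matrix $(\gamma_{ij})$ is $f/(1-f)$ times the adjacency matrix. A star with $k$ leaves has spectral radius $\sqrt k$. So Proposition 1 applies uniformly to all connected graphs with degrees between $k\ge1$ and $D$ as soon as $f\ge1/(1+\sqrt k)$.

On a symmetric lattice with $\Delta$ interferers, $s=f(1-f)^\Delta$. By (3.1), $\lambda_c>s$ whenever $f$ exceeds the maximizer $1/(\Delta+1)$. By convexity, the converse applies with $c_v=((1-f)^{-\Delta}-1)/\Delta$. So $\lambda_c=s$ for $f\le1-2^{-1/\Delta}$. We have not decided the range $1-2^{-1/\Delta}<f\le1/(\Delta+1)$.

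*Example 2—Additive Interference:* Let $p(J)=1-\sum_{v\in J}w_v$, where $w_v\ge0$ and $w=\sum_vw_v\le1$. This describes a receiver that is exposed in each slot to at most one randomly chosen interferer. Here $s=f(1-wf)$, and the bound on $\mu_0$ is an equality with $c_v=\gamma_v$. For a symmetric lattice network the criterion is therefore exact:

$$\lambda_c>s\iff s'(f)<0\iff f>\frac1{2w}.$$

*Example 3—Frequency Hopping with Coding:* Suppose a packet has $n$ symbols, each sent in one of $q\ge2$ randomly chosen bands, and is decoded if at most $n_0<n$ of them are hit. Then $p(J)$ is the probability that a binomial variable with parameters $n$ and $1-(1-1/q)^{|J|}$ is at most $n_0$. This is strictly decreasing in $|J|$. Thus (3.1) holds for any finite symmetric set of interferers that contains the nearest neighbors.

## IV. QUEUE LENGTH TAILS ON LATTICES

*Proposition 3:* Consider a symmetric lattice network in dimension $d$.

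(a) For every $\lambda\in(s,1)$ there is $C$ such that $F(x)\ge\exp(-C(\log x)^d)$ for $x\ge2$.

(b) If $s'(f)<0$ and $d\ge2$, there is $\delta>0$ such that $F(x)=\exp(-(\log x)^{d+o(1)})$ as $x\to\infty$, for each $\lambda\in(s,s+\delta]$.

For $d=1$, part (a) and Proposition 1 place $F$ between two power laws when $s'(f)<0$ and $\lambda$ is just above $s$. In particular, the polynomial bound in Proposition 1 cannot be replaced by a faster decay.

Part (b) rests on a change of scale.

*Lemma 4:* Let $K\ge2$ be an integer, let $L\ge L_0(d)$, and put $K'=K^{2dL}$. A $(K,\epsilon)$-field on $\mathbb Z^d$ with $\epsilon\le K'^{-10}$ induces a $(K',\epsilon')$-field, where

$$\epsilon'=\epsilon^{L^d/(4\cdot3^d)}.$$

Its sites are cubes of side $L$, and its time steps are periods of length $\tau\le K'^4$. When a cube is calm, all its sites have age at most $\tau$.

*Proof:* Put

$$m=\lfloor(L^d-1)/2\rfloor,\qquad P=2L^dK^{dL},\qquad\tau=8P^4.$$

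The *debt* of a site at time $n$ is the sum of $1+Y$ at that site, from its last calm time up to $n-1$. It is zero for a calm site and is at least the age. A cube $B$ is calm at the start of a period if at most $m$ of its sites are not calm and all its debts are at most $P^2$. Let $Y'$ be the integer part of $(m+1)^{-1}$ times the total error weight, during the period, in $B$ and its $2d$ neighboring cubes. Property E.0) is inherited.

For a time interval $[a,b]$, let $n_z$ count the times at which $z$ is not calm. Let $h$ be the largest debt in $B$ at time $a$, and let $W$ be the error weight in $B$ during $[a,b)$. By E.2), $n_z\le K(h+W+n_{z'})$ for $z\in B$ and any neighbor $z'$. Iterating along paths of length at most $dL$ gives

$$\sum_{z\in B}n_z\le P(n_{z_0}+h+W) \tag{4.1}$$

for any site $z_0$ in $B$ or adjacent to $B$.

Consider a period in which the error weight in $B$ is at most $m$. We make two observations.

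(i) If all of $B$ is calm at some time in the period, then $B$ is calm at its end. Indeed, at most $m$ sites subsequently cease to be calm, and some site $z_0$ stays calm. By (4.1), the final debts are at most $Pm+m\le P^2$.

(ii) If $B$ is calm at the start, then some site stays calm throughout, since $2m<L^d$. By (4.1), $\sum_{z\in B}n_z\le2P^3<\tau$ over the period. So (i) applies, which proves E.1).

To prove E.2), suppose that $B$ is calm and then fails to be calm at the end of each of the next $n$ periods. Let $B'$ be a neighboring cube. Let $Z$ be the sum over these periods of $1\{B'\text{ is not calm}\}+Y'$, with $Y'$ evaluated at $B$. Choose $z_0\in B'$ adjacent to $B$.

Observation (ii), applied to $B'$, gives $n_{z_0}\le2P^3n+2\tau Z$. Also $h\le P^2$ and $W\le P(n+Z)$. By (i), every time in a period with $Y'=0$ contributes to the left side of (4.1). Hence

$$\tau(n-Z)\le P(4P^3n+3\tau Z).$$

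This gives $n\le8PZ$, and $8P\le K'$ for large $L$.

For E.3), color the cubes by their coordinates modulo three, so that cubes of one color have disjoint neighborhoods. Given $y'$, some color carries at least $|y'|/3^d$ of its sum. Each neighborhood has at most $(2d+1)L^d\tau\le K'^5$ space-time points in a period. For each cube and period of that color, the event $Y'\ge y'$ requires $(m+1)y'$ error units among these points. A union bound gives probability at most

$$(K'^5\epsilon)^{(m+1)|y'|/3^d}\le\epsilon'^{\,|y'|}.$$

This completes the proof. ∎

*Proof of Proposition 3:* (a) Put $\alpha=\lambda-s$. Let $E_i$ be the event that $X_i(t)\ge\alpha t/2-h$ for all $t\ge0$. Its probability tends to one as $h\to\infty$, and it depends only on noise within distance $R$ of $i$.

We use the Lovász local lemma [1]: if each of $n$ events is independent of the family of all but $D'\ge1$ of the others, and fails with probability at most $1/(e(D'+1))$, then all of them hold with probability at least $2^{-n}$. Fix $h$ large enough for this to apply.

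Let $B_k=\{i:|i|_\infty\le kR\}$. With probability at least $e^{-Ck^d}$, the following both occur:

- For $h+1$ slots, every link in $B_k$ receives a packet and none transmits.
- With time measured from the end of these slots, $E_i$ holds for all $i\in B_k$.

Put $t_0=1$ and $t_{j+1}=t_j+\lceil\alpha t_j/2\rceil$. We claim that the links of $B_{k-j}$ are nonempty in all slots before $t_j$. If this holds for $j$, the links of $B_{k-j-1}$ follow their saturated walks up to time $t_j$. They then hold more than $\alpha t_j/2$ packets, which proves the claim for $j+1$. In particular,

$$Q_0(t_{k-1})\ge(\alpha/2)(1+\alpha/2)^{k-1}.$$

Taking $k$ of order $\log x$ proves (a).

(b) Tile $\mathbb Z^d$ with cubes large enough to be blocks in the sense of Lemma 2. The construction in the proof of Proposition 1 now gives a $(3,\epsilon_0)$-field on $\mathbb Z^d$, where $\epsilon_0$ is as small as we wish if $\delta$ is small. No link $o$ is needed, because only finitely many links are active and so E.0) holds.

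Apply Lemma 4 repeatedly, with sides $L_k=L_0+k$ and $L_0\ge16d\,3^d$. The resulting parameters satisfy

$$\log K_{k+1}=2dL_k\log K_k,\qquad\log\frac1{\epsilon_{k+1}}=\frac{L_k^d}{4\cdot3^d}\log\frac1{\epsilon_k}.$$

Since $d\ge2$, the ratio $\theta_k=\log(1/\epsilon_k)/\log K_k$ at least doubles at each level. If $\epsilon_0$ is small, then $\theta_k\ge\max(20dL_k,\,3C_2)$ for all $k$, so the iteration never stops.

The restriction of the $k$th field to a coordinate line satisfies Lemma 3 with $\theta=\theta_k/C_2$. So the age at level $k$ is less than $K_k$, except with probability at most $2\epsilon_k^{c}$, where $c=2/(3C_2)$. Let $\tau_k$ be the duration of a level-$k$ step in the original time units. Descending through the levels by the last assertion of Lemma 4, we find that the original age is then at most

$$x_k=(K_k+2)\tau_k.$$

Write $\Pi_k=L_0\cdots L_{k-1}$. Since $L_k=L_0+k$,

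$$\log x_{k+1}=\Pi_k^{1+o(1)},\qquad\log(1/\epsilon_k)=\Pi_k^{d-o(1)}.$$

Choosing $k$ with $x_k\le x<x_{k+1}$ gives $P(\text{age}>x)\le\exp(-(\log x)^{d-o(1)})$. Together with (2.8) and part (a), this proves (b). ∎

## V. THE UNIDIRECTIONAL RING

In the ring considered in [6], each link is destroyed by transmissions of its predecessor and of no other link. With a common probability $f$, the saturation throughput is $f(1-f)$. For $f>1/2$, the matrix $(\gamma_{ij})$ of the whole ring has spectral radius $f/(1-f)>1$. Nevertheless a silent link does not help a long ring. Conditions C.2) and C.3) therefore cannot be replaced by directed connectivity and a condition on the global spectral radius.

*Proposition 4:* Let $0<f<1$ and $f(1-f)<\lambda<1$. Suppose one link of the unidirectional ring is silent and all others have rate $\lambda$. If the ring is long enough, it is not ergodic.

*Proof:* Number the links $1,2,\dots$ starting after the silent one. The first $n$ links evolve without influence from later ones. Suppose, for a contradiction, that they are ergodic for every $n$, and consider the stationary system. Put $\alpha=\lambda-f(1-f)$, $t_1=0$, and $t_i=t_{i-1}+i+n_0$.

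By Hoeffding's inequality, for large $n_0$ there is probability at least $1/2$ that

$$X_i(t)-X_i(t_{i-1})\ge\alpha(t-t_{i-1})/2\quad\text{for all }i\ge2\text{ and }t\ge t_i .$$

Let $E$ be the event that this holds and that, in each of the $\ell_1$ slots before time 0, link 1 receives a packet and does not transmit. Then $P(E)>0$.

On $E$, link 1 is nonempty during $[t_1,t_1+\ell_1)$. Suppose that link $i-1$ is nonempty during $[t_{i-1},t_{i-1}+\ell_{i-1})$, with $\ell_{i-1}\ge i+n_0$. Throughout that interval, $Q_i(t)\ge X_i(t)-X_i(t_{i-1})$. Thus link $i$ is nonempty during $[t_i,t_i+\ell_i)$, where

$$\ell_i=\lfloor(1+\alpha/2)\ell_{i-1}\rfloor-i-n_0 .$$

If $\ell_1$ is large, the induction continues and $\ell_i$ grows geometrically.

Link $i$ is therefore nonempty at time 0 whenever one of $\ell_i$ consecutive time shifts of $E$ occurs. The noise is ergodic, so $P(Q_i>0)\to1$ as $i\to\infty$. Balancing arrivals and departures at link $i+1$ gives

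$$\lambda\le f\bigl(1-fP(Q_i>0)\bigr)\longrightarrow f(1-f),$$

a contradiction. ∎
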